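# Polylogarithmic Regret and Movement against Any Fixed Bounded Loss Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online linear optimization with normed switching costs (SCs) when losses react to decisions. The loss vector is $\mathbf l_t=F_t(\mathbf x_t)$, where the maps $F_t$ are bounded and otherwise arbitrary, and the learner observes only $\mathbf l_t$. For dimension $N$ and a known horizon $T$, we give a deterministic learner whose regret at every time and whose total movement are both at most $(N\ln T)^{O(1)}(1+TV)^{1/4}$, up to a constant. Here $V$ is the total variation of the sequence of maps in the supremum norm. The factor $(TV)^{1/4}$ is necessary. For a fixed map, even a discontinuous one, the augmented regret is therefore polylogarithmic in $T$, where earlier bounds give order $\sqrt T$.

We apply this result to arbitrary finite games. A coordinator who sees only the expected loss vectors at the profiles played can keep every player's swap regret, and the total $\ell_1$ movement, polylogarithmic in $T$ and polynomial in the total number of actions. Players who observe one another's mixed strategies exactly can do without the coordinator.

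**Keywords:** Online Learning, Switching Costs, Variation Bounds, Learning in Games, Ellipsoid Method

## 1. Introduction

In online linear optimization (OLO), a learner picks points $\mathbf x_1,\dots,\mathbf x_T$ from a compact convex set $\mathcal K\subset\mathbb R^N$. After choosing $\mathbf x_t$ it sees a vector $\mathbf l_t$ and pays $\mathbf x_t\cdot\mathbf l_t$. Its regret at time $t$ is
$$R_t=\sum_{\tau\le t}\mathbf x_\tau\cdot\mathbf l_\tau-\min_{\mathbf u\in\mathcal K}\mathbf u\cdot\mathbf L_t,\qquad \mathbf L_t=\sum_{\tau\le t}\mathbf l_\tau .$$
Under a normed SC it also pays for its *movement* $\sum_t\|\mathbf x_{t+1}-\mathbf x_t\|$. Regret plus movement is the *augmented regret*. Its worst-case order is $\sqrt T$, and we ask which environments allow less.

Many environments are reactive rather than hostile. Demand responds to posted prices, and the payoff gradients in a repeated game respond to the strategy profile. We describe this by letting the adversary choose, in each round, a *loss map* $F_t:\mathcal K\to\mathbb R^N$, and setting $\mathbf l_t=F_t(\mathbf x_t)$. The map is never revealed, and regret is measured on the realized vectors as above. The difficulty of the environment is measured by
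$$V_T=\sum_{t<T}\ \sup_{\mathbf x\in\mathcal K}\|F_{t+1}(\mathbf x)-F_t(\mathbf x)\|_2 .$$
Every loss sequence fits this description, since the maps may be constant functions.

The central case is a fixed map, $V_T=0$. A learner could avoid both regret and movement by sitting at a point that is a best response to its own loss vector. Such a point need not exist. Even for Lipschitz maps, approximating one takes a number of evaluations exponential in $N$ (Hirsch et al., 1989). Alternatively, the learner could cycle through several points whose regrets cancel. To keep the regret below $R$ at all times, however, it may have to complete a cycle every $R$ rounds or so, and $R+T/R$ is again of order $\sqrt T$.

We show that a learner can nevertheless keep both quantities polylogarithmic in $T$. It oscillates on many scales at once, and pays for the travel on each scale with negative regret earned on finer scales.

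### 1.1. Existing Algorithms and Bounds

Augmented regret $O(\sqrt T)$ is attained by lazy learners, which seldom switch (Kalai and Vempala, 2005; Geulen et al., 2010), and by smooth ones, which take short steps (Andrew et al., 2013). Gofer (2014) asked which refinements for easy sequences survive SCs. He proved that a bound $Q$ on $\sum_t\|\mathbf l_t\|_2^2$ alone guarantees nothing under a normed SC, and obtained $O(\sqrt{Q+\Lambda})$ when $\Lambda$ bounds $\sum_t\|\mathbf l_t\|_2$. He proposed looking for substitutes for $\Lambda$, and for bounds in terms of the gradual variation of Chiang et al. (2012). Recent bounds with movement costs, such as those of Qiu et al. (2026), still depend on the lengths of the losses. A fixed map with unit-length values has $Q=\Lambda=T$, so these results give only order $\sqrt T$.

Variation bounds are the main tool for fast learning in games. Without SCs, players in a general game can have polylogarithmic regret (Daskalakis et al., 2021), logarithmic swap regret (Anagnostides et al., 2022a), and even constant regret (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026). Anagnostides et al. (2022a) also bound the sum of *squared* step lengths by $O(\ln T)$, which yields movement $O(\sqrt{T\ln T})$. In smooth monotone games play can converge to equilibrium at rate $1/t$ (Cai and Zheng, 2023), but this relies on monotonicity. For general games we know of no earlier polylogarithmic bound on augmented regret that is polynomial in the number of actions and avoids computing a Nash equilibrium.

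### 1.2. Contributions in This Paper

Our main result (Theorem 8) is a deterministic learner for decisions and losses in the unit ball. It knows $T$ but not $V_T$, and guarantees
$$\max_{t\le T}R_t+\sum_{t<T}\|\mathbf x_{t+1}-\mathbf x_t\|_2\le\widetilde O(N^{12}\ln^3T)\,(1+TV_T)^{1/4}.$$
No continuity or monotonicity is assumed. Up to polylogarithmic factors and the power of $N$, the bound is optimal from $V_T=0$ to the fully adversarial case. Some polynomial dependence on $N$ is unavoidable for deterministic learners, although we have not tried to optimize the exponent. The norm is also essential: if every switch costs $1$, a fixed discontinuous map in one dimension already forces order $\sqrt T$.

For finite games we obtain the same type of bound on swap regret and movement (Theorem 9). This result needs coordination, either directly or through observed mixed strategies. It therefore uses more information than the dynamics cited above, in which each player sees only its own losses.

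### 1.3. Related Work

Losses that depend continuously on the decision were studied by Cheng et al. (2020), who relate dynamic regret to variational inequalities. Each level of our recursion is a variant of the "ellipsoid against hope" of Papadimitriou and Roughgarden (2008), which Zhang et al. (2025) extended to general maps. That method finds a distribution with small regret, but does not control the cost of traversing its support. The idea that failure to reach equilibrium can be turned into negative regret appears in Anagnostides et al. (2022b, 2025).

Several other ingredients have precedents. Koren et al. (2017) control movement with a tree of scales, and Cohen et al. (2020) cut an ellipsoid only in directions in which it is wide. Our rounding uses linear dependencies, as in Beck and Fiala (1981) and Bárány and Grinberg (1981). Logarithmic barriers on a lifted domain were used in games by Farina et al. (2022). What we add is a recursion whose certificates include their own travel costs, together with a way to cancel the regret that the search for them creates.

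**Outline** Section 2 fixes notation, and Section 3 gives three lower bounds. Section 4 contains the main construction. Section 5 derives the regret bounds, and Section 6 applies them to games. Section 7 concludes. The remaining proofs are in Appendix A.

## 2. Additional Notation and Preliminaries

We assume $T\ge3$. The adversary may be adaptive, and feedback is exact. The notation $\widetilde O$ hides a constant and a fixed power of $\ln(2+N\ln T)$, with $N$ replaced by the relevant dimension. Logarithms of vectors are taken coordinatewise.

If the coordinate ratios of two probability vectors lie in $[e^{-\theta},e^\theta]$, then their $\ell_1$ distance is at most $2(1-e^{-\theta})\le2\theta$.

The *tour from* $\mathbf z$ of a sequence $\mathbf y_1,\dots,\mathbf y_m$ is the $\ell_\infty$ length of the closed path $\mathbf z,\mathbf y_1,\dots,\mathbf y_m,\mathbf z$. Tours are subadditive under concatenation. Replacing $\mathbf z$ by $\mathbf z'$ adds at most $2\|\mathbf z-\mathbf z'\|_\infty$.

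We use the standard shallow-cut step of the ellipsoid method.

**Lemma 1 (see Grötschel et al., 1988, Chapter 3)** *Let $E\subset\mathbb R^D$, $D\ge2$, be an ellipsoid with center $\mathbf z$. Let $\mathbf a\ne\mathbf 0$ and $0\le\gamma\le\frac1{2D}\max_{\mathbf u\in E}\mathbf a\cdot(\mathbf u-\mathbf z)$. An explicit formula gives an ellipsoid that contains $\{\mathbf u\in E:\mathbf a\cdot(\mathbf u-\mathbf z)\le\gamma\}$ and has volume at most $e^{-1/(20D)}\operatorname{vol}(E)$.*

Replacing $E$ by this ellipsoid is called a *cut*.

## 3. Limits on Attainable Bounds

The following elementary examples determine the form that a positive result can take. The proofs are in the appendix.

**Proposition 2** *Let losses have Euclidean norm at most $1$.*

*(i) Let $\mathcal K=[-1,1]$ and $1/T\le V\le T$. For every learner there is a sequence of constant maps with $V_T\le V$ on which the expected augmented regret is $\Omega((TV)^{1/4})$.*

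*(ii) Let $\mathcal K=[-1,1]$. There is a fixed map against which any play with $k$ switches satisfies $\max_tR_t+k\ge\sqrt{2T}-1$.*

*(iii) Let $\mathcal K$ be the unit ball, $N\ge2$. For every deterministic learner there is a fixed map with $\max_tR_t\ge\sqrt{\min\{T,N-1\}}$.*

## 4. A Multiscale Strategy for the Replay Game

This section solves an auxiliary problem. Let $D\ge2$ and $0<\epsilon\le1/6$, and let
$$Y=\{\mathbf y\in\mathbb R^D:\|\mathbf y-\mathbf e_0\|_\infty\le1/2\},$$
where $\mathbf e_0$ is the first coordinate vector. In each round of the *replay game* the learner has two options.

- It may make a *fresh play* at a point $\mathbf y\in Y$. The adversary then reveals a vector $\mathbf f$ with $\|\mathbf f\|_1\le1$ and $\mathbf f\cdot\mathbf y\ge\epsilon$.
- It may *replay* an earlier fresh play, returning to the same point and receiving the same vector.

The goal is to collect vectors whose sum has a large component along $\mathbf e_0$, while all partial sums and the tour stay polylogarithmic in $1/\epsilon$. The number of rounds is unrestricted. In this section and the corresponding proofs, $\|\cdot\|$ is the $\ell_1$ norm.

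We start with the idea. A *certificate* at a point $\mathbf z$ is a combination of past plays whose sum has an inner product with $\mathbf z$ large enough to pay for the travel it requires, with a surplus. A single play is a certificate on a scale of order $\epsilon$. The ellipsoid method combines at most $b$ certificates on one scale into a certificate on a scale $C$ times larger. Since $b$ is only logarithmic in $C$, the travel spent on this search forms a geometric series.

The search may still make a number of fresh plays polynomial in $1/\epsilon$, and their vectors must not accumulate. Each level therefore interrupts the level below it regularly and inspects the sum just collected. If the ellipsoid is wide in that direction, the sum provides a cut. Otherwise, duality supplies earlier plays that either cancel the sum or complete it to a certificate.

### 4.1. Plans and Their Travel Costs

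Given $C$, define
$$b=\lceil20D^2\ln(6C\sqrt D)\rceil+1,\quad H=\lceil\log_C(1/\epsilon)\rceil,\quad P=1+2DbH,\quad\lambda=12bC/D .$$
For $C\ge D$ we have $P=O(D^3\ln(C/\epsilon))$. We may thus fix $C=c_0D^4\ln(D/\epsilon)$, with a large absolute constant $c_0$, so that
$$C\ge33DP. \tag{1}$$
Let $r_k=C^{k-H}/8$ for $0\le k\le H$. Then $r_H=1/8$ and $2r_0\le\epsilon$.

The strategy grows a tree. A node $v$ of level $k$ has a center $\mathbf z_v$ and radius $r_v=r_k$. Its children have level $k-1$ and centers in
$$Q_v=\{\mathbf u:\|\mathbf u-\mathbf z_v\|_\infty\le3r_v\}.$$
The root has level $H$ and center $\mathbf e_0$. A *leaf* is a node of level $0$, and stands for one fresh play at its center. We write $w\prec v$ if $w$ is a proper descendant of $v$.

All centers below $v$ are within $4r_v$ of $\mathbf z_v$, so all plays lie in $Y$. Every node will have at most $b\le C/2$ children, which gives
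$$\sum_{w\preceq v}r_w\le2r_v. \tag{2}$$

A *plan at $v$* is an assignment $\mu$ of non-negative weights to the leaves in the subtree of $v$. Let $\mathbf f(\mu)$ be the weighted sum of their vectors, and let $\mu|_w$ be the restriction to the subtree of $w$. Define
$$\kappa_v^\circ(\mu)=\sum_{w\prec v}r_w\|\mathbf f(\mu|_w)\|,\qquad\Delta_v(\mu)=\kappa^\circ_v(\mu)+r_v\|\mathbf f(\mu)\|-\mathbf f(\mu)\cdot\mathbf z_v .$$
Both functions are subadditive and positively homogeneous. A nonzero plan is a *certificate at $v$* if
$$\Delta_v(\mu)+r_v\|\mathbf f(\mu)\|\le0 .$$
Leaf vectors are nonzero, so a certificate has $\mathbf f(\mu)\cdot\mathbf z_v>0$. In particular, $\mathbf f(\mu)\ne\mathbf 0$.

The next two lemmas, proved in the appendix, turn a plan into a sequence of rounds. They show that $\kappa_v^\circ$ controls the travel, however large the weights are.

**Lemma 3** *Each weight of a plan $\mu$ at $v$ can be rounded up or down to give an integer plan $\widehat\mu$ such that*

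*(a) $\|\mathbf f(\widehat\mu|_w)-\mathbf f(\mu|_w)\|\le D$ for every $w\preceq v$;*

*(b) $(\mathbf f(\widehat\mu)-\mathbf f(\mu))\cdot\mathbf u\ge-7Dr_v$ for every $\mathbf u\in Q_v$.*

**Lemma 4** *Suppose that every node $w\preceq v$ has at most $b$ children. Let $\nu$ be an integer plan at $v$ with $\kappa_v^\circ(\nu)\le C^2$. The replays prescribed by $\nu$ can be ordered so that their tour from $\mathbf z_v$ is at most $12br_v+\lambda\kappa_v^\circ(\nu)$, and every partial sum has norm at most $\|\mathbf f(\nu)\|+3P$.*

### 4.2. The Recursive Procedure

A node works in *phases*. After each phase it hands its parent a *packet*, the integer plan that counts all plays and replays made during that phase, including those of descendants. It then waits to be resumed or retired. If it runs to completion, it hands over a certificate with its last packet. Retired nodes stay in the tree, so their leaves can still be replayed.

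A leaf has one phase, consisting of its fresh play. The unit weight on that leaf is both its packet and its certificate.

Consider a node $v$ of level $k\ge1$, and write $r=r_v$. For a plan $\mu$ at $v$, let
$$\phi_\mu(\mathbf u)=\mathbf f(\mu)\cdot\mathbf u-\kappa_v^\circ(\mu).$$
This is affine in $\mathbf u$ and superadditive in $\mu$. The definitions give
$$\min_{\mathbf u\in Q_v}\phi_\mu(\mathbf u)=-\Delta_v(\mu)-2r\|\mathbf f(\mu)\|, \tag{3}$$
and, when $\mu$ is a plan at a child $w$,
$$\phi_\mu(\mathbf u)=\mathbf f(\mu)\cdot(\mathbf u-\mathbf z_w)-\Delta_w(\mu). \tag{4}$$

The node keeps a list $\mathcal L$ of plans, initially empty, and an ellipsoid $E$, initially the Euclidean ball circumscribed about $Q_v$. Put
$$Z=\{\mathbf u\in Q_v:\phi_\mu(\mathbf u)\le0\text{ for all }\mu\in\mathcal L\}.$$
A phase of $v$ proceeds as follows.

1. While the center $\mathbf z$ of $E$ is outside $Q_v$, cut through $\mathbf z$ parallel to a violated facet, keeping the side of $Q_v$. Then create a child $w$ with center $\mathbf z$.

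2. Run one phase of $w$. Let $\pi$ be its packet and $\mathbf a=\mathbf f(\pi)$.

   - *Wide case:* $\max_{\mathbf u\in E}\mathbf a\cdot(\mathbf u-\mathbf z)\ge2r/3$. Add $\pi$ to $\mathcal L$, cut by $\mathbf a\cdot(\mathbf u-\mathbf z)\le r/(3D)$, and go to Step 4.
   - *Thin case:* otherwise, find a non-negative combination $\rho$ of the plans in $\mathcal L$ with
   $$\mathbf a\cdot(\mathbf u-\mathbf z)+\phi_\rho(\mathbf u)\ge-2r/3\quad\text{for all }\mathbf u\in Q_v. \tag{5}$$
   If $\|\mathbf f(\pi+\rho)\|\ge1$, end the phase and finish with the certificate $\pi+\rho$, without playing it. If not, play $\widehat\rho$ in the order given by Lemma 4. We call this a *repair* of $\pi$.

3. If $w$ has not finished, return to Step 2. Otherwise add its certificate $\mu$ to $\mathcal L$ and cut by $\mathbf f(\mu)\cdot(\mathbf u-\mathbf z)\le0$.

4. Retire $w$ and end the phase. If $Z=\emptyset$, finish. The certificate is then a non-negative combination $\nu$ of the plans in $\mathcal L$ with $\phi_\nu>0$ on $Q_v$.

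**Lemma 5** *The procedure is well defined. Unless it is retired earlier, a node $v$ of level $k$ finishes with a certificate within $b$ phases. Each of its phases, with packet $\Pi$, satisfies the following.*

*(i) $\|\mathbf f(\Pi)\|\le1+2Dbk\le P$.*

*(ii) $\Delta_v(\Pi)\le10Pr_v$.*

*(iii) Its tour from $\mathbf z_v$ is at most $\lambda(\mathbf f(\Pi)\cdot\mathbf z_v+10Pr_v)$.*

*(iv) Its partial sums have norm at most $2Dbk+6P$.*

**Proof** We use induction on $k$. For a leaf, all claims follow from $\|\mathbf f\|\le1$ and $\mathbf f\cdot\mathbf z_v\ge\epsilon\ge2r_0$. Let $k\ge1$.

*The number of phases.* We claim that $E$ always contains
$$Z^+=\{\mathbf u\in Q_v:\phi_\mu(\mathbf u)\le(r/C)\|\mathbf f(\mu)\|\text{ for all }\mu\in\mathcal L\}\supseteq Z .$$
Step 1 preserves this. When a plan $\mu$ at $w$ is added to $\mathcal L$, Equation 4 shows that each point of the new $Z^+$ satisfies
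$$\mathbf f(\mu)\cdot(\mathbf u-\mathbf z)\le\Delta_w(\mu)+(r/C)\|\mathbf f(\mu)\| .$$
For a certificate the right-hand side is at most $0$. For a packet it is at most $11Pr/C\le r/(3D)$, by induction and (1). The claim follows. Moreover, every cut meets the conditions of Lemma 1.

If $\mathbf u\in Z$, then $Z^+$ contains all points of $Q_v$ within $\ell_\infty$ distance $r/C$ of $\mathbf u$. Hence $\operatorname{vol}(E)\ge(r/C)^D$ as long as $Z\neq\emptyset$. The initial volume is at most $(6r\sqrt D)^D$, so at most $b-1$ cuts can leave $Z$ nonempty.

Every phase starts with $Z\ne\emptyset$, and every phase that does not finish makes a cut. Thus Step 1 terminates, and $v$ has at most $b$ phases and $b$ children. By induction, Step 2 is executed at most $b$ times per phase.

*The certificates.* If $Z=\emptyset$, Farkas' lemma gives coefficients $\alpha_\mu\ge0$ with $\sum_{\mu\in\mathcal L}\alpha_\mu\phi_\mu>0$ on $Q_v$. By superadditivity, $\nu=\sum\alpha_\mu\mu$ has $\phi_\nu>0$ there. It is a certificate by (3).

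In the thin case, $\mathbf a\cdot(\mathbf u-\mathbf z)\ge-2r/3$ on $E$, and hence on the nonempty polytope $Z$. Linear programming duality gives $\alpha_\mu\ge0$ with
$$\mathbf a\cdot(\mathbf u-\mathbf z)+\sum_{\mu\in\mathcal L}\alpha_\mu\phi_\mu(\mathbf u)\ge-2r/3\quad\text{on }Q_v .$$
So $\rho=\sum\alpha_\mu\mu$ satisfies (5). Since $\Delta_w(\pi)\le10Pr/C\le r/3$, Equations 4 and 5 give $\phi_{\pi+\rho}\ge-r$ on $Q_v$. By (3),
$$\Delta_v(\pi+\rho)+2r\|\mathbf f(\pi+\rho)\|\le r. \tag{6}$$
If $\|\mathbf f(\pi+\rho)\|\ge1$, this makes $\pi+\rho$ a certificate.

*A single repair.* Suppose instead that $\|\mathbf f(\pi+\rho)\|<1$. Taking $\mathbf u=\mathbf z$ in (5) gives $\kappa_v^\circ(\rho)\le\mathbf f(\rho)\cdot\mathbf z+r$. By Lemma 3 and (2), rounding $\rho$ increases the weighted sums of norms in $\kappa_v^\circ$ and $\Delta_v$ by at most $2Dr$. It decreases inner products with points of $Q_v$ by at most $7Dr$. Together with (6), this yields
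$$\|\mathbf f(\pi+\widehat\rho)\|\le2D,\qquad\Delta_v(\pi+\widehat\rho)\le10Dr,\qquad\kappa_v^\circ(\widehat\rho)\le\mathbf f(\widehat\rho)\cdot\mathbf z+10Dr. \tag{7}$$
In particular $\|\mathbf f(\widehat\rho)\|\le2P$. As $\|\mathbf z\|_\infty\le3/2$, we get $\kappa_v^\circ(\widehat\rho)\le3P+10Dr\le C^2$, so Lemma 4 applies.

*The four bounds.* The packet $\Pi$ is the sum of at most $b$ repaired pairs $\pi+\widehat\rho$ and at most one unrepaired packet of $w$, which comes last. Claim (i) follows from (7) and induction.

For (ii), the pairs contribute at most $10Dbr\le5Pr$. The unrepaired packet contributes
$$\Delta_v(\pi)=\Delta_w(\pi)+r\|\mathbf a\|+\mathbf a\cdot(\mathbf z-\mathbf z_v)\le10Pr/C+4Pr\le5Pr .$$

For (iii), a phase of $w$ has a tour from $\mathbf z_v$ of at most $\lambda(\mathbf f(\pi)\cdot\mathbf z+r)+6r$. By Lemma 4 and (7), a repair has a tour of at most $12br+\lambda(\mathbf f(\widehat\rho)\cdot\mathbf z+10Dr)$. Since $6+12b\le\lambda$, the total is at most
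$$\lambda\big(\mathbf f(\Pi)\cdot\mathbf z+11Dbr\big)\le\lambda\big(\mathbf f(\Pi)\cdot\mathbf z_v+3Pr+6Pr\big).$$

For (iv), the completed pairs contribute at most $2Db$. What remains is either part of a phase of $w$, or a packet followed by part of its repair. The former has norm at most $2Db(k-1)+6P$. The latter has norm at most $P+2P+3P$. ■

We can now solve the replay game.

**Theorem 6** *Let $A=16bP$ and $M=2\lambda A$. There is a deterministic strategy that halts after finitely many rounds and has the following properties.*

- *Every partial sum of the vectors has norm at most $2A$.*
- *The final sum has inner product at least $A/8$ with $\mathbf e_0$.*
- *The tour from $\mathbf e_0$ is at most $M$.*

*For $\epsilon=1/(6T)$ we have $A=\widetilde O(D^5\ln T)$ and $M=\widetilde O(D^{10}\ln^2T)$.*

**Proof** Run the root $v$ until it finishes. By Lemma 5, the sum collected has norm at most $bP$, the partial sums have norm at most $bP+7P$, and the tour is at most $3\lambda bP$.

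Scale the certificate $\mu$ so that $\|\mathbf f(\mu)\|=A$. Since $r_v=1/8$,
$$A\ge\mathbf f(\mu)\cdot\mathbf e_0\ge\kappa_v^\circ(\mu)+A/4 .$$
Thus $\kappa_v^\circ(\widehat\mu)\le A+D\le C^2$, and we may play $\widehat\mu$ by Lemma 4 and halt.

The final inner product is at least $A/4-D-bP\ge A/8$. During the last part, partial sums have norm at most $bP+A+D+3P\le2A$. The whole tour is at most $3\lambda bP+2b+\lambda(A+D)\le M$. The orders of $A$ and $M$ follow from the choice of $C$. ■

The bounds on partial sums and on the tour also hold for an interrupted run, since any partial run can be continued legally.

## 5. Variation Bounds with Normed SCs

We first treat a general problem in the style of Blackwell (1956). The learner picks $\mathbf p_t\in(0,\infty)^d$ and observes $\mathbf g_t=G_t(\mathbf p_t)$, where the adversary's maps satisfy
$$\|G_t(\mathbf p)\|_1\le1,\qquad G_t(\mathbf p)\cdot\mathbf p\ge0\qquad\text{for all }\mathbf p. \tag{8}$$
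Let $W=\sum_{t<T}\sup_{\mathbf p}\|G_{t+1}(\mathbf p)-G_t(\mathbf p)\|_1$.

One may read $\mathbf p$ as prices and $G_t(\mathbf p)$ as excess supply, so that the second condition is Walras' law. For a fixed market, the next theorem says that a polylogarithmic initial inventory and a polylogarithmic total change in log prices suffice to serve all demand.

**Theorem 7** *There is a deterministic learner, given only $d$ and $T$, such that under (8), for all $i$ and $t\le T$,*
$$\sum_{\tau\le t}g_{i,\tau}\ge-\widetilde O(d^6\ln^2T)(1+TW)^{1/4},$$
*and*
$$\sum_{t<T}\|\ln\mathbf p_{t+1}-\ln\mathbf p_t\|_\infty\le\widetilde O(d^{11}\ln^3T)(1+TW)^{1/4}.$$

**Proof** Take $A$ and $M$ from Theorem 6 with $D=d+1$ and $\epsilon=1/(6T)$. The learner works in *stages* with parameters $q=1,4,16,\dots$. A stage sets
$$\eta=1/(2\sqrt q),\qquad B=400A/\eta,$$
and maintains a vector $\mathbf s\in[B,\infty)^d$, initially $(B,\dots,B)$. It is divided into *epochs*. During an epoch $\mathbf s$ is frozen, and a new copy of the strategy of Theorem 6 is run.

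When the strategy asks for $\mathbf y=(y_0,\dots,y_d)\in Y$, the learner computes $\boldsymbol\xi=(y_1,\dots,y_d)/y_0\in[-1,1]^d$ and plays
$$p_i=(1+\eta\xi_i)/s_i .$$
On observing $\mathbf g$ it sets $h_i=Bg_i/s_i$, so that $\|\mathbf h\|_1\le1$. For a fresh play it gives the strategy the vector
$$\mathbf f=\tfrac13\,(1/T-\mathbf h\cdot\boldsymbol\xi,\ \mathbf h).$$
This is legal, because $\|\mathbf f\|_1\le1$ and $\mathbf f\cdot\mathbf y=y_0/(3T)\ge\epsilon$.

For a replay the strategy uses the recorded vector, and the learner adds the $\ell_1$ distance between the actual and recorded values of $\mathbf h$ to a counter for the epoch. The epoch *fails*, and ends at once, when the counter exceeds $1$. It *succeeds* if the strategy halts without failure.

Let $\mathbf S$ be the sum of the actual vectors $\mathbf h$ in the epoch. At its end the learner updates
$$s_i\leftarrow\max\{B,\ s_i(1+S_i/B)\}. \tag{9}$$
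The second term is $s_i$ plus the epoch's total of $g_i$. The stage ends at its $q$-th failure.

*One epoch.* The counter never exceeds $3$. Theorem 6 therefore gives, at every moment of the epoch,
$$\|\mathbf S\|_1\le6A+3\le7A,\qquad-\sum\mathbf h\cdot\boldsymbol\xi\ge-6A-4\ge-7A .$$
On success, $-\sum\mathbf h\cdot\boldsymbol\xi\ge3A/8-4\ge A/4$. Condition (8) implies $\sum_iS_i\ge-\eta\sum\mathbf h\cdot\boldsymbol\xi$. Using $\|\mathbf S\|_1/B\le7\eta/400$ and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\sum_i\ln(1+S_i/B)\ \ge\ \begin{cases}\eta^2/3200&\text{on success},\\-\eta^2/50&\text{in every case}.\end{cases} \tag{10}$$

*One stage.* The potential $\sum_i\ln(s_i/B)$ starts at $0$. It never exceeds $d\ln(1+T)$, since $s_i\le B+T$. At most $q$ epochs are unsuccessful, counting one that the horizon may cut short.

Let $m$ be the number of successes, and let $U\ge0$ be the total increase in potential caused by the maximum in (9). Summing (10) gives
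$$U+m\eta^2/3200\le\Gamma,\qquad\text{where }\Gamma=1+d\ln(1+T). \tag{11}$$

For $0<x\le B$ we have $B-x\le B\ln(B/x)$. Hence the maximum in (9) adds at most $BU\le B\Gamma$ to any coordinate over the stage. At any moment, the stage's total of $g_i$ equals $s_i(1+S_i/B)-B$ minus the additions made so far. It is thus at least
$$-B(1+\Gamma)=-O(A\Gamma\sqrt q).$$

In the $\ell_\infty$ norm, the map $\mathbf y\mapsto\boldsymbol\xi$ is $4$-Lipschitz on $Y$, so $\mathbf y\mapsto\ln\mathbf p$ is $8\eta$-Lipschitz. An epoch therefore has a tour of at most $8\eta M$ from $-\ln\mathbf s$. The update (9) moves $\ln\mathbf s$ by at most $\eta$. By (11) there are $O(q\Gamma)$ epochs, so the movement in the stage is $O(M\Gamma\sqrt q)$. Resetting $\mathbf s$ for the next stage adds at most $\Gamma+1$.

*All stages.* Consider a failed epoch of length $\tau$ during which the maps have variation $W'$. A replay repeats the same $\mathbf p$, so it adds at most $W'$ to the counter. Thus $\tau W'>1$. By the Cauchy-Schwarz inequality, the number of failures is at most $\sum\sqrt{\tau W'}\le\sqrt{TW}$.

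The last stage consequently has $q\le\max\{1,4\sqrt{TW}\}$, and the values $\sqrt q$ sum to $O((1+TW)^{1/4})$. Adding the bounds over the stages completes the proof. ■

The result for OLO follows by the projection argument of Cutkosky and Orabona (2018).

**Theorem 8** *Let $\mathcal K$ be a nonempty compact convex subset of the Euclidean unit ball in $\mathbb R^N$. There is a deterministic learner, given $\mathcal K$ and $T$, such that for all loss maps with values in the unit ball,*
$$\max_{t\le T}R_t\le\widetilde O(N^8\ln^2T)(1+TV_T)^{1/4},$$
$$\sum_{t<T}\|\mathbf x_{t+1}-\mathbf x_t\|_2\le\widetilde O(N^{12}\ln^3T)(1+TV_T)^{1/4}.$$

**Proof** Let $d=2N$, and let $\mathbf u_1,\dots,\mathbf u_d$ be the coordinate vectors multiplied by $\pm\sqrt N$. Their convex hull contains $\mathcal K$. Given $\mathbf p$, put $\mathbf y=\sum_jp_j\mathbf u_j/\sum_jp_j$ and play the Euclidean projection $\mathbf x$ of $\mathbf y$ on $\mathcal K$.

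Let $\mathbf n$ be the unit vector along $\mathbf y-\mathbf x$, or $\mathbf 0$ if $\mathbf y=\mathbf x$. Define
$$G_t(\mathbf p)_j=(F_t(\mathbf x)+\mathbf n)\cdot(\mathbf u_j-\mathbf y)/(8N^{3/2}).$$
These maps satisfy (8), and $W\le V_T$. For $\mathbf u\in\mathcal K$ we have $\mathbf n\cdot(\mathbf x-\mathbf u)\ge0$ and $(F_t(\mathbf x)+\mathbf n)\cdot(\mathbf y-\mathbf x)\ge0$. Hence
$$F_t(\mathbf x)\cdot(\mathbf x-\mathbf u)\le(F_t(\mathbf x)+\mathbf n)\cdot(\mathbf y-\mathbf u).$$
It follows that $R_t\le-8N^{3/2}\min_j\sum_{\tau\le t}g_{j,\tau}$.

Projections are non-expansive, so $\|\mathbf x_{t+1}-\mathbf x_t\|_2\le4\sqrt N\|\ln\mathbf p_{t+1}-\ln\mathbf p_t\|_\infty$. Theorem 7 gives both claims. ■

By the equivalence of norms, the theorem covers every normed SC, with a factor that depends on the norm.

We comment on computation. Every node created leads to a fresh play, so a tree has $O(HT)$ nodes. The recursion of Lemma 4 has depth $O(bH)$ and can be unfolded one round at a time, skipping zero plans. The learner thus uses $\mathrm{poly}(N,T)$ real arithmetic operations, square roots, projections, and linear programs with $\mathrm{poly}(N,\ln T)$ variables and constraints. We do not analyze bit complexity.

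## 6. Application to Repeated Games with Switching Costs

Consider $n$ players, where player $i$ has $m_i\ge2$ actions and losses in $[0,1]$. In round $t$ the players use independent mixed strategies $\mathbf x_i^t$. Let $l_{i,j}^t$ be the expected loss of action $j$ of player $i$ against the others' strategies. The *swap regret* of player $i$ at time $t$ is
$$\max_{\psi:[m_i]\to[m_i]}\ \sum_{\tau\le t}\sum_jx_{i,j}^\tau\big(l_{i,j}^\tau-l_{i,\psi(j)}^\tau\big).$$
It is at least the ordinary regret. If all swap regrets at time $t$ are at most $R$, the average distribution of play is an $(R/t)$-correlated equilibrium.

The game may change over time. Let $V$ be the sum, over rounds, of the largest change in any entry of any loss table. Put $d=\sum_im_i(m_i-1)$.

**Theorem 9** *A deterministic coordinator that knows $T$ and the numbers $m_i$, and observes only the vectors $\mathbf l_i^t$, can choose the profiles so that every swap regret at every time $t\le T$ is at most $\widetilde O(d^8\ln^2T)(1+TV)^{1/4}$, and*
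$$\sum_{t<T}\sum_i\|\mathbf x_i^{t+1}-\mathbf x_i^t\|_1\le\widetilde O(d^{12}\ln^3T)(1+TV)^{1/4}.$$

**Proof** Index the coordinates of $\mathbf p$ by triples $(i,j,k)$ with $j\ne k$. As in Hart and Mas-Colell (2000), let $\mathbf x_i$ be the stationary distribution of the chain that moves from $j$ to $k$ at rate $p_{ijk}$. Define
$$G_t(\mathbf p)_{ijk}=x_{i,j}(l_{i,k}-l_{i,j})/d,$$
where the losses are those of the round-$t$ game at this profile. Stationarity gives $G_t(\mathbf p)\cdot\mathbf p=0$. Also, $\|G_t(\mathbf p)\|_1\le1$ and $W\le2V$. If every cumulative coordinate is at least $-R$, with $R\ge0$, then the swap regret of player $i$ is at most $m_idR$.

For the movement we use the Markov chain tree theorem (Anantharam and Tsoucas, 1989), as do Anagnostides et al. (2022a). It states that $x_{i,j}$ is proportional to the sum, over spanning trees directed toward $j$, of the product of their $m_i-1$ rates. A change of $\delta$ in $\ln\mathbf p$, in the $\ell_\infty$ norm, therefore changes each $\ln x_{i,j}$ by at most $2(m_i-1)\delta$. The total $\ell_1$ change in the profile is then at most $4d\delta$. Now apply Theorem 7. ■

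The coordinator can be removed by using the strategies as signals.

**Corollary 10** *Let the game be fixed. Suppose that each player knows $T$ and the numbers $m_i$, and observes its own loss vector and the exact mixed strategies of all players. Then the players can attain the bounds of Theorem 9, with $V=0$, without a coordinator.*

**Proof** Every player simulates the coordinator, spending two rounds on each of its rounds. In the first, the prescribed profile is played. In the second, player $i$ plays $(1-\delta)\mathbf x_i+\delta\mathbf w_i$, where
$$\delta=1/(nT),\qquad w_{i,j}=(1+l_{i,j}-\bar l_i)/m_i,$$
and $\bar l_i$ is the mean entry of the loss vector just observed. The vector $\mathbf w_i$ is a probability vector, and it reveals the differences $l_{i,k}-l_{i,j}$ that the simulation needs.

The two profiles are within $\ell_1$ distance $2/T$. Hence the movement grows by $O(1)$, and the regret bound at most doubles, up to an additive $O(1)$. ■

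These guarantees concern initial segments of time, and there is an obstacle to extending them to all intervals. Suppose that in a fixed game every player has regret at most $R$ on every interval, and the total movement is at most $M'$. Let $k=\lfloor\sqrt T\rfloor$. Among $k$ disjoint intervals of length $k$, one has movement at most $M'/k$. Its first profile is then an $((R+2M')/k)$-Nash equilibrium. Finding an approximate Nash equilibrium of a polymatrix game is PPAD-hard already for a small constant accuracy (Rubinstein, 2018).

## 7. Conclusion

Under a normed SC, small quadratic variation does not make a loss sequence easy (Gofer, 2014). We have shown that a fixed response to the learner's decisions does, however irregular that response is. Regret and movement are then both polylogarithmic in the horizon and polynomial in the dimension. When the response drifts, the bounds grow at the optimal rate $(TV_T)^{1/4}$. In finite games, coordinated players can therefore keep polylogarithmic swap regret while paying for all their movement.

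**Future work** The main remaining question is whether players who observe only their own losses can achieve the same guarantee. The powers of the dimension and of $\ln T$ are probably far from optimal, and we do not know whether a fixed map admits a bound independent of $T$. Noisy feedback is another open direction, since our replays rely on accurate recorded values.

## Appendix A. Missing Proofs

**Proof of Proposition 2:** (i) Divide the rounds into $n=\lceil\sqrt{TV}/3\rceil$ blocks with lengths $\tau_j\ge T/(2n)$. In block $j$ use the constant loss $\zeta_j/\tau_j$, where the $\zeta_j$ are independent uniform signs. Then $V_T\le4n(n-1)/T\le V$.

The learner's loss in block $j$, plus its movement inside that block, is at least $\zeta_j$ times its first decision in the block. This product has mean zero. The best fixed decision has loss $-|\sum_j\zeta_j|$, whose expectation is $-\Omega(\sqrt n)$. Some choice of signs therefore gives the claim.

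(ii) Let $F(x)=1$ for $x\ge0$ and $F(x)=-1$ otherwise. The learner's losses are non-negative, so $R_t\ge|L_t|$. Some decision is held for at least $T/(k+1)$ consecutive rounds. Hence $\max_t|L_t|\ge T/(2(k+1))$, and $T/(2(k+1))+k\ge\sqrt{2T}-1$.

(iii) Let $t=\min\{T,N-1\}$. Whenever the learner visits a new point in the first $t$ rounds, define $F$ there as a unit vector orthogonal to that point and to all earlier values. Set $F=\mathbf 0$ elsewhere. The learner's loss up to time $t$ is zero, while $\|\mathbf L_t\|_2\ge\sqrt t$. ■

**Proof of Lemma 3:** Process the nodes $w\preceq v$ in increasing order of level. While more than $D$ leaves below $w$ have non-integer weights, choose $D+1$ of them. Their vectors are linearly dependent. Shift their weights along a dependency until one of them first becomes an integer. After processing $v$, round up the remaining non-integer weights. Every weight stays between its original floor and ceiling.

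Fix $w$. Until its processing is complete, every shift takes place within its subtree or entirely outside it, so $\mathbf f(\cdot|_w)$ is unchanged. Afterwards at most $D$ weights below $w$ can change, each by at most $1$ in total. This proves (a).

All shifts preserve $\mathbf f(\mu)$. Thus $\mathbf f(\widehat\mu)-\mathbf f(\mu)$ is a combination of at most $D$ leaf vectors with coefficients in $[0,1]$. A leaf with center $\mathbf y$ and vector $\mathbf f$ has $\mathbf f\cdot\mathbf y\ge0$, and $\|\mathbf y-\mathbf u\|_\infty\le7r_v$ for $\mathbf u\in Q_v$. So $\mathbf f\cdot\mathbf u\ge-7r_v$, which proves (b). ■

**Proof of Lemma 4:** Define $\mathrm{Order}(w,\mu)$, for an integer plan $\mu$ at $w$, by three cases.

- If $w$ is a leaf, replay it $\mu(w)$ times.
- If $\|\mathbf f(\mu|_{w'})\|\le4D$ for every child $w'$, *descend*: call $\mathrm{Order}(w',\mu|_{w'})$ for each child in turn.
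- Otherwise *halve*: round $\mu/2$ by Lemma 3 to obtain $\mu'$, and call $\mathrm{Order}(w,\mu')$ and then $\mathrm{Order}(w,\mu-\mu')$.

In the last case both plans are non-negative and integer. We run $\mathrm{Order}(v,\nu)$.

*The number of halvings.* Consider a call $\mathrm{Order}(w,\mu)$ with $j$ halvings above it in the recursion. A halving divides any previous error by two and adds at most $D$. Therefore
$$\|\mathbf f(\mu|_{w'})-2^{-j}\mathbf f(\nu|_{w'})\|\le2D\quad\text{for all }w'\preceq w .$$
Let $X_w$ be the sum of $\|\mathbf f(\nu|_{w'})\|$ over the children $w'$ of $w$. The call can halve only if $2^{j+1}<X_w/D$. At most $2^j$ calls at $w$ have exactly $j$ halvings above them. Hence the recursion terminates, and the number $n_w$ of halvings at $w$ is at most $X_w/D$.

Moreover, $X_w\le\kappa_v^\circ(\nu)/r_0\le8C^{H+2}\le C^{4H}$. A chain of nested calls thus contains at most $4H\log_2C\le bH$ halvings.

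*The tour.* Route the learner through $\mathbf z_w$ at the start and end of every call at $w$. This can only lengthen the tour. Traversing every edge of the subtree of $w$ once in each direction costs at most
$$\sum_{j\ge1}6b^jC^{1-j}r_w\le12br_w .$$
The number of descending calls at a non-leaf node $w$ equals $n_w$ plus the number of entries into $w$. Each such call enters each child once. So the edge above a node is traversed, in each direction, once plus once for every halving at a proper ancestor of that node. The tour is therefore at most
$$12br_v+12b\sum_wr_wn_w\le12br_v+\frac{12b}D\sum_wr_wX_w=12br_v+\lambda\kappa_v^\circ(\nu).$$

*The partial sums.* We show by induction that the partial sums of a call $\mathrm{Order}(w,\mu)$ have norm at most
$$\|\mathbf f(\mu)\|+4Dbk+2DJ,$$
where $k$ is the level of $w$ and $J$ is the largest number of nested halvings within the call. At a leaf this is immediate. In a descent, the norms of the children's totals add up to at most $4Db$. In a halving, $\|\mathbf f(\mu')\|+\|\mathbf f(\mu-\mu')\|\le\|\mathbf f(\mu)\|+2D$. In both cases the claim follows from the induction hypothesis.

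For the initial call this gives $\|\mathbf f(\nu)\|+6DbH\le\|\mathbf f(\nu)\|+3P$. ■
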